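# Dimension-free Learning of Classifier Guidance for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier guidance turns a diffusion model into a conditional sampler by adding the gradient of a log-classifier to the score. The classifier is learned from labelled samples, and existing guarantees for its gradient lose a polynomial factor in the dimension $d$. We determine the minimax rate of this problem. If a finite class $\mathcal H$ contains the true classifier of the noised data, then $m$ samples suffice to learn the guidance field with integrated squared error $O(\log|\mathcal H|/m)$, and this rate is optimal. The bound does not depend on the dimension or on the number of labels. It assumes no smoothness, moment or margin condition, and the learner needs no model of the unconditional score. Our estimator reweights the classifiers along each noising trajectory, using its own next prediction as a soft label, so that the complexity of $\mathcal H$ is paid once for all noise levels. We also show that standard cross-entropy training can have error of order $\min\{1,\sqrt{d/m}\}$ with only two smooth classifiers. For misspecified classes we prove an oracle inequality, and show that every estimator must lose a polynomial factor in $d$ in the approximation term.

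## 1 Introduction

Diffusion models are commonly used to generate samples conditioned on a class, a prompt or a measurement. By Bayes' rule, the conditional score is the sum of the unconditional score and the *guidance field* $\nabla_x\log\mathbb P(Y=y\mid X_t=x)$, where $X_t$ is a noised sample and $Y$ is its label. Classifier guidance [SSK+21, DN21] learns the second term separately, by training a classifier with the cross-entropy loss on noised samples and differentiating it. This separation is attractive because the classifier can be far simpler than the data distribution.

However, cross-entropy controls the values of a classifier, while the sampler uses its gradient. Sahu, Banerjee and Wu [SBW26] connected the two: under regularity assumptions, an excess cross-entropy of $\alpha$ gives a mean squared guidance error of $\tilde O(d\sqrt\alpha)$. Even at the fast rate $\alpha\approx\log|\mathcal H|/m$, this guarantees error $\varepsilon$ only after about $d^2\log|\mathcal H|/\varepsilon^2$ samples. It leaves open whether the gradient is statistically harder to learn than the classifier. We show that it is not. The optimal sample complexity is $\Theta(\log|\mathcal H|/\varepsilon)$, with **no dependence on the dimension**.

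### 1.1 Our Contributions

**(1)** We give an estimator with **guidance error $O(\log|\mathcal H|/m)$** for arbitrary data distributions and label spaces, together with a matching lower bound.

**(2)** We prove a **telescoping inequality** which bounds the total error in the log-likelihood increments across all noise levels, without a factor for the number of levels.

**(3)** We show that **cross-entropy training needs $\Omega(d/\varepsilon^2)$ samples** for a smooth class on which our estimator needs $O(1/\varepsilon)$.

**(4)** If the best classifier has excess cross-entropy $\alpha$, we bound the additional error by order $\sqrt{\alpha d}$. We show that **order $\alpha(d/\log d)^{1/3}$ is unavoidable**, at any sample size.

### 1.2 Related work

**Learning conditional diffusion models:** The closest work is [SBW26], which we compare with in Section 3. Other methods learn the guidance by score matching on top of an unconditional score model [CSC+22, DVP+24], or by martingale losses on trajectories of a pretrained model [GTX26]. Nonparametric rates for conditional scores appear in [FYWC24]. We use two techniques from the analysis of unconditional models. Each noising trajectory is exposed from its noisiest level downwards, with one hypothesis shared by all levels, as in the nearly dimension-free score matching bound of [KNS25]. Discretization errors are summed by telescoping Fisher informations, following [BDDD24, CDG25].

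**Temporal differences and online prediction:** Using a later prediction as the target for an earlier one is the principle of temporal-difference learning [Sut88]. Its benefit for estimating differences of values is studied for tabular problems in [CR23], and related consistency losses for diffusion models appear in [DDDD23, YPPW26]. Our update is the Soft-Bayes rule of [OLL17] applied to a soft label. That label depends on the updated weights, so each step solves a fixed-point equation for a stochastic matrix, a device familiar from [BM07]. Averaging sequential estimates is standard [YB99].

Section 2 defines the problem. Section 3 gives the estimator and the main results, and Section 4 explains the lemmas behind them. All proofs are in the Appendix.

## 2 Problem setup and preliminaries

**Notation:** The Euclidean norm is $\|\cdot\|$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We set $\operatorname{clip}(x)=\max\{-1,\min\{1,x\}\}$.

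**Noising process:** Let $(X,Y)\sim\pi$ take values in $\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is a standard Borel space. The label has a density $\pi_Y$ with respect to a known $\sigma$-finite measure $\nu$, such as the counting measure. Let $X_t=X+B_t$, where $B$ is an independent standard Brownian motion. The Ornstein–Uhlenbeck convention differs from this one by a rescaling of space and time.

Write $p_t(x)$ for the density of $X_t$ and $p_t(x\mid y)$ for its density given $Y=y$. The true classifier and the guidance field are
$$
g_t(y\mid x)=\frac{\pi_Y(y)\,p_t(x\mid y)}{p_t(x)},\qquad u_t(x,y)=\nabla\log p_t(x\mid y)-\nabla\log p_t(x).
$$

**Guidance error:** Fix $\tau>0$ and $T\ge2\tau$, and let $\Lambda=\log(T/\tau)$. The error of a vector field $v$ is
$$
\mathcal G(v)=\int_\tau^T\mathbb E\,\|v_t(X_t,Y)-u_t(X_t,Y)\|^2\,dt .
$$

**Hypothesis class:** A *classifier* is a measurable function $f_t(y\mid x)>0$, defined for $t\in[\tau,2T]$, that is a $\nu$-density in $y$. Its excess cross-entropy at level $t$ is
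$$
\mathrm{KL}_t(f)=\mathbb E\log\frac{g_t(Y\mid X_t)}{f_t(Y\mid X_t)} .
$$
The learner receives a finite class $\mathcal H$ of classifiers and $m$ independent samples $(X^{(i)},Y^{(i)})$ from $\pi$. It knows nothing else about $\pi$. The classifiers need not be differentiable, or even continuous.

## 3 Main results

The estimator has one parameter, an integer $N$. Define
$$
\kappa=e^{\Lambda/N}-1,\qquad t_k=T(1+\kappa)^{1-k}\quad(0\le k\le N+1),\qquad \Delta_k=t_{k-1}-t_k=\kappa t_k .
$$
Thus $t_1=T$ and $t_{N+1}=\tau$. We write $Z_k=X_{t_k}$, so that $Z_0$ is the noisiest point of a trajectory. Our only assumption concerns the choice of $N$.

**Assumption 1 (Fine grid).** $\kappa\le1/e$ and $\kappa d\log^2(1/\kappa)\le1/32$.

**The sweep.** Let $w$ be a strictly positive probability vector on $\mathcal H$. Given a trajectory $Z_0,\dots,Z_N$, write $f_k(y)=f_{t_k}(y\mid Z_k)$. Set $w_0=w$, let $h_k=\sum_f w_k(f)f_k$, and for $k=1,\dots,N$ define $w_k$ by
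$$
w_k(f)=\frac{w_{k-1}(f)}2\left(1+\int\frac{f_{k-1}(y)}{h_{k-1}(y)}\,h_k(y)\,\nu(dy)\right).\tag{1}
$$
Since $h_k$ depends on $w_k$, this is a linear system. Lemma 1 shows that its unique solution is a positive probability vector. The sweep produces the increments
$$
\rho^w_k(y)=\log h_k(y)-\log h_{k-1}(y),
$$
and $\rho_k^w$ depends on the trajectory only through $Z_0,\dots,Z_k$. If the label $Y$ is available, the sweep ends by returning the probability vector
$$
w^+(f)=\frac{w_N(f)}2\left(1+\frac{f_N(Y)}{h_N(Y)}\right).\tag{2}
$$

**Training.** Let $w^{(1)}$ be uniform. For $i=1,\dots,m$, simulate one noising trajectory of $X^{(i)}$, sweep it starting from $w^{(i)}$ with label $Y^{(i)}$, and call the result $w^{(i+1)}$.

**Output.** Let $\zeta_k=(Z_{k-1}-Z_k)/\sqrt{\Delta_k}$. For $1\le k\le N$ and $t\in(t_{k+1},t_k]$, define
$$
v^w_t(x,y)=-\frac1{\sqrt{\Delta_k}}\,\mathbb E\big[\operatorname{clip}(\rho^w_k(y))\,\zeta_k\,\big|\,X_t=x\big],\qquad \hat v=\frac1{m+1}\sum_{i=1}^{m+1}v^{w^{(i)}} .\tag{3}
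$$
The points $Z_k,\dots,Z_0$ are obtained by adding Gaussian noise to $x$. Hence the expectation in (3) does not involve $\pi$.

**Theorem 1 (Oracle inequality).** *Under Assumption 1, for every $\pi$ and every finite class $\mathcal H$,*
$$
\mathbb E\,\mathcal G(\hat v)\le\frac{40\log|\mathcal H|}{m+1}+40\min_{f\in\mathcal H}\sum_{k=0}^N\mathrm{KL}_{t_k}(f)+C\kappa d\Lambda .\tag{4}
$$

Refining the grid costs computation but no samples. This gives the following consequence.

**Corollary 1.**

*(a) If $g\in\mathcal H$ and $|\mathcal H|\ge2$, then a choice $N=\tilde O(dm\Lambda^2)$ gives*
$$
\mathbb E\,\mathcal G(\hat v)\le\frac{41\log|\mathcal H|}{m}.
$$

*(b) Suppose some $f\in\mathcal H$ has $\sup_t\mathrm{KL}_t(f)\le\alpha$, where $0<\alpha\le1$ and $\sqrt{\alpha d}\,\log^2(ed/\alpha)\le c$. Then $N=\lceil\Lambda\sqrt{d/\alpha}\,\rceil$ gives*
$$
\mathbb E\,\mathcal G(\hat v)\lesssim\frac{\log|\mathcal H|}{m+1}+\Lambda\sqrt{\alpha d}.
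$$

**Remark 1 (Infinite classes).** Suppose $g$ belongs to a class whose logarithms have a cover of size $M$ at scale $1/(Nm)$ in the supremum norm. Apply Theorem 1 to the cover, with $N$ as in Corollary 1(a). The error is then $O((1+\log M)/m)$. For a bounded family with $P$ parameters whose log-probabilities are uniformly Lipschitz in the parameters, this is $\tilde O(P/m)$.

**Remark 2 (Computation).** Replacing the expectation and the average in (3) by $n$ independent draws adds at most $Nd/n$ to (4), because each draw has second moment at most $d/\Delta_k$. For finite $\mathcal Y$, the procedure therefore takes time polynomial in $|\mathcal H|,|\mathcal Y|,d,m,N$. It uses only evaluations of the classifiers.

The field $\hat v$ can be combined with any fixed estimate $\hat s$ of the unconditional score. Let $\eta_k=t_k-t_{k+1}$. Given a label $y$, draw $\hat X_1\sim\mathcal N(0,TI)$ and then, for $k=1,\dots,N$,
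$$
\hat X_{k+1}\sim\mathcal N\Big(\hat X_k+\eta_k\big(\hat s_{t_k}(\hat X_k)+\hat v_{t_k}(\hat X_k,y)\big),\ \eta_kI\Big).
$$
Let $\hat p(\cdot\mid y)$ be the law of $\hat X_{N+1}$, and let $\varepsilon_{\rm score}=\sum_{k=1}^N\eta_k\,\mathbb E\|\hat s_{t_k}(Z_k)-\nabla\log p_{t_k}(Z_k)\|^2$.

**Corollary 2 (Guided sampling).** *Under Assumption 1, if $g\in\mathcal H$, then*
$$
\mathbb E\,\mathrm{KL}\big(p_\tau(\cdot\mid Y)\,\big\|\,\hat p(\cdot\mid Y)\big)\lesssim\varepsilon_{\rm score}+\frac{\log|\mathcal H|}{m+1}+\kappa d\Lambda+\frac{\mathbb E\|X\|^2}{T}.
$$

We turn to lower bounds, all of which use binary labels. The first shows that Corollary 1(a) is optimal.

**Theorem 2 (Minimax lower bound).** *Let $M\ge2$, $d\ge\log_2M$ and $m\ge1$. There is a class $\mathcal H$ of at most $M$ classifiers such that every estimator $\tilde v$ satisfies*
$$
\sup_{\pi:\ g\in\mathcal H}\mathbb E\,\mathcal G(\tilde v)\gtrsim\min\Big\{1,\frac{\log M}m\Big\}.
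$$
*This holds even if the law of $X$ is known.*

The usual training procedure does not attain this rate. By *cross-entropy training* we mean minimizing, over $f\in\mathcal H$, the average of $-\log f_t(Y^{(i)}\mid X^{(i)}+\sqrt t\,z)$. The average is over the samples and over $n$ independent draws of $(t,z)$ per sample. Here $t$ has any fixed distribution and $z$ is an independent standard Gaussian vector. We allow $1\le n\le\infty$, where $n=\infty$ means the exact expectation.

**Theorem 3 (Cross-entropy training).** *For all $d,m\ge1$ there are a law $\pi$ and a class $\mathcal H=\{g,f\}$ with the following properties. The logarithms of both classifiers have gradient norm at most $2/\sqrt t$ and Hessian operator norm at most $3/t$. With probability at least $1/50$, cross-entropy training returns $f$, and*
$$
\mathcal G(\nabla\log f)\ge\frac\Lambda{16}\min\Big\{1,\sqrt{d/m}\Big\}.
$$

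Finally, the dimension cannot also be removed from the approximation term.

**Theorem 4 (Misspecification).** *Let $d\ge C$, $0<\alpha\le1/d$ and $m\ge1$. There is a classifier $f$ such that every estimator $\tilde v$ satisfies*
$$
\sup_{\pi:\ \sup_t\mathrm{KL}_t(f)\le\alpha}\mathbb E\,\mathcal G(\tilde v)\gtrsim\alpha\Big(\frac d{\log d}\Big)^{1/3}.
$$

**Comparison with prior work:** The bound of [SBW26] concerns the gradient of a given smooth classifier. Inserting the best possible cross-entropy rate, and suppressing regularity parameters and the range of noise levels, it gives $\tilde O\big(d\sqrt{\alpha+\log|\mathcal H|/m}\big)$. Corollary 1 improves the statistical term from $d\sqrt{\log|\mathcal H|/m}$ to $\log|\mathcal H|/m$, and the approximation term from $d\sqrt\alpha$ to $\sqrt{\alpha d}$. It also removes the regularity assumptions. These gains come from a different estimator, and Theorem 3 shows that a change of estimator is necessary.

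Score matching can give nearly dimension-free rates when a smooth class containing the *score* is available [KNS25]. Fitting the guidance as a correction to an estimated score, as in [CSC+22, DVP+24], makes the regression target depend on that estimate. The two objects can have very different sizes. By de Bruijn's identity, $\int\mathbb E\|u_t\|^2dt\le2\log|\mathcal Y|$, whereas the same integral for the score can be $d\Lambda$. A small relative error in the score can therefore exceed the entire guidance signal. Theorem 1 involves neither a score class nor a score error.

## 4 Technical results

The proof of Theorem 1 has two parts. Lemmas 1 and 2 show that the sweep learns the increments of $\log g_t$ along a trajectory. Lemmas 3–5 convert increments into gradients. Throughout, we write
$$
g_k(y)=g_{t_k}(y\mid Z_k),\qquad \rho^*_k(y)=\log g_k(y)-\log g_{k-1}(y).
$$

**Lemma 1 (The sweep is well defined).** *Equation (1) has a unique solution. It is a probability vector and satisfies $w_k\ge w_{k-1}/2$.*

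We measure the error of an increment with the function
$$
\psi(x)=\log\cosh\frac x2=\log\frac{1+e^x}2-\frac x2 .\tag{5}
$$
For fixed $w$ and a fresh labelled trajectory, let $\Psi_k(w)=\mathbb E\,\psi\big(\rho^w_k(Y)-\rho^*_k(Y)\big)$.

Bounding each increment through the cross-entropy errors at its two endpoints would give a total of order $N\log|\mathcal H|/m$. Since $N$ grows with $d$, this would bring back the dimension. The next lemma charges all $N$ errors to the growth of a single weight.

**Lemma 2 (Telescoping inequality).** *For every positive probability vector $w$ and every $f\in\mathcal H$,*
$$
\sum_{k=1}^N\Psi_k(w)\le2\,\mathbb E\log\frac{w^+(f)}{w(f)}+2\sum_{k=0}^N\mathrm{KL}_{t_k}(f).
$$

To see the mechanism, take $f=g$ and let $D_k=\rho_k^w(Y)-\rho_k^*(Y)$. Although step $k$ does not see the label, its multiplier equals the conditional expectation of $(1+e^{D_k})/2$. By Jensen's inequality and (5), the log-weight of $g$ gains at least $D_k/2+\psi(D_k)$ in expectation. The linear terms telescope, and their endpoint is cancelled by the label update (2). The terms $\psi(D_k)$ remain. This argument applies to any Markov noising process.

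Let $v^*$ be defined as $v^w$ in (3), with $\rho^*_k$ in place of $\rho^w_k$. In the next lemmas, all fields are evaluated at $(X_t,Y)$. The coordinates of $\zeta_k$ are orthonormal random variables, so passing to vector fields costs no factor of $d$.

**Lemma 3 (From increments to gradients).** *For $t\in(t_{k+1},t_k]$, we have $\mathbb E\|v^w_t-v^*_t\|^2\le10\,\Psi_k(w)/\Delta_k$.*

It remains to compare $v^*$ with $u$. The field $v^*$ is a Gaussian finite difference, of the kind used in gradient-free optimization [NS17], applied to the true classifier. Its accuracy depends only on the regularity that Gaussian noise creates. This is why no smoothness of $\mathcal H$ is needed. Define
$$
J(t)=\mathbb E\|\nabla\log p_t(X_t\mid Y)\|^2+\mathbb E\|\nabla\log p_t(X_t)\|^2 .
$$

**Lemma 4 (Clipping is rare).** *Under Assumption 1, $\mathbb P(|\rho^*_k(Y)|\ge1)\le8\kappa^2$.*

**Lemma 5 (Bias).** *Under Assumption 1, for $t\in(t_{k+1},t_k]$,*
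$$
\mathbb E\|v^*_t-u_t\|^2\le4\big(J(t_{k+1})-J(t_{k-1})\big)+\frac{40\kappa d}{t_k}.
$$

## 5 Conclusion

For a realizable finite class, the minimax error of learning the guidance field is of order $\log|\mathcal H|/m$, the same as that of learning one classifier at one noise level. Cross-entropy training misses this rate by a polynomial factor in the dimension. Two questions remain open. Our bounds on the approximation term, of orders $\sqrt{\alpha d}$ and $\alpha(d/\log d)^{1/3}$, do not match. Also, our estimator keeps a weight for every classifier, and we do not know whether a gradient-based training procedure achieves the same rate.

## Appendix

The proofs are arranged in four sections.

1. Section A collects standard facts.
2. Section B analyzes the sweep.
3. Section C proves the upper bounds.
4. Section D proves the lower bounds.

## A Utility results

**Lemma 6.** *Each of the two terms of $J$ is nonincreasing, and $J(t)\le2d/t$. For $s\le t$,*
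$$
\mathbb E\|u_s(X_s,Y)-u_t(X_t,Y)\|^2\le2\big(J(s)-J(t)\big),\qquad\big(\mathbb E\|u_t(X_t,Y)\|^4\big)^{1/2}\le\frac{7d}t .
$$
*Under Assumption 1, $N\kappa\le2\Lambda$ and*
$$
\sum_{k=1}^N\Delta_k\big(J(t_{k+1})-J(t_{k-1})\big)\lesssim\kappa d\Lambda .\tag{6}
$$

*Proof.* Let $S_t=\nabla\log p_t(X_t)$. Tweedie's formula gives $S_t=-\mathbb E[B_t/t\mid X_t]$. Hence $\mathbb E\|S_t\|^2\le d/t$ and $\mathbb E\|S_t\|^4\le3d^2/t^2$.

The Markov property and the identity $\mathbb E[B_s/s\mid X,B_t]=B_t/t$ give
$$
\mathbb E[S_s\mid X_t]=-\mathbb E[B_s/s\mid X_t]=S_t .
$$
Therefore $\mathbb E\|S_s-S_t\|^2=\mathbb E\|S_s\|^2-\mathbb E\|S_t\|^2$. The same statements hold conditionally on $Y$ for the conditional score. Since $u_t$ is the difference of the two scores, the claims about $J$ and $u$ follow.

Next, $\Lambda=N\log(1+\kappa)\ge N\kappa/2$. Summation by parts bounds the left side of (6) by
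$$
\kappa\Big(t_{N-1}J(t_N)+t_NJ(t_{N+1})+\sum_{k=2}^{N-1}(t_{k-1}-t_{k+1})J(t_k)\Big)\le\kappa\,(8d+4N\kappa d),
$$
where we used $t_{k-1}-t_{k+1}\le2\kappa t_k$. As $\Lambda\ge\log2$, this proves (6). ∎

**Lemma 7 (Assouad).** *Let $(\pi_\sigma)$ be indexed by $\sigma\in\{\pm1\}^K$, and let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. Suppose the guidance error under $\pi_\sigma$ is at least $\sum_jL_j(\sigma,v)$, where $L_j\ge0$. Suppose also that for all $\sigma,j,v$,*
$$
L_j(\sigma,v)+L_j(\sigma^j,v)\ge s,\qquad\mathrm{TV}\big(\pi_\sigma^{\otimes m},\pi_{\sigma^j}^{\otimes m}\big)\le\tfrac12 .
$$
*Then every estimator has expected guidance error at least $Ks/4$ for some $\sigma$.*

*Proof.* Integrate the first inequality against the minimum of the two sample laws, which has mass at least $1/2$. The expected losses for $\sigma$ and $\sigma^j$ then sum to at least $s/2$. Average over $\sigma$ and sum over $j$. ∎

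The next lemma is a standard consequence of random coding. It encodes a bit so that it is hidden at one noise level and readable at a slightly smaller one.

**Lemma 8.** *Let $n\ge1$, $s>0$, $0<\gamma\le1$ and $s'=(1+\gamma)s$. There are finitely supported laws $\mu^+,\mu^-$ on $\mathbb R^n$ such that $D(t)=\mathrm{TV}\big(\mu^+*\mathcal N(0,tI),\ \mu^-*\mathcal N(0,tI)\big)$ satisfies*
$$
D(s')+\big(1-D(s)\big)\le Ce^{-cn\gamma^2}.
$$

*Proof.* Let $U\sim\mathcal N(0,sI_n)$ and $V=U+\mathcal N(0,tI_n)$. The information density of $(U,V)$ is
$$
\imath_t=I_t+\frac12\Big(\frac{\|V\|^2}{s+t}-\frac{\|V-U\|^2}t\Big),\qquad I_t=\frac n2\log\Big(1+\frac st\Big).
$$
Put $a=n\gamma/32$. Then $I_s-I_{s'}\ge4a$, and chi-squared tail bounds give $\mathbb P(|\imath_t-I_t|\ge a)\le4e^{-a^2/(8n)}$.

Draw $2M$ independent copies of $U$. Let $\mu^+$ and $\mu^-$ be uniform on the first and the last $M$ of them. We use two classical bounds, valid for every threshold $\theta$ and in expectation over the draw.

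- Soft covering [Cuf13]: the total variation distance between $\mu^\pm*\mathcal N(0,s'I)$ and $\mathcal N(0,(s+s')I)$ is at most $\mathbb P(\imath_{s'}>\theta)+\frac12\sqrt{e^\theta/M}$.
- Threshold decoding [Sha57]: a uniformly chosen one of the $2M$ points can be recovered at noise level $s$ with error probability at most $\mathbb P(\imath_s\le\theta)+2Me^{-\theta}$.

Take $M=\lceil\exp(I_{s'}+2a)\rceil$. Use $\theta=I_{s'}+a$ in the first bound and $\theta=I_s-a$ in the second. Both are then at most $Ce^{-cn\gamma^2}$. Now $\mathbb ED(s')$ is at most twice the first bound, and $\mathbb E[1-D(s)]$ is at most twice the second. Hence some draw has the stated property. ∎

## B Analysis of the sweep

**Proof of Lemma 1.** Define a matrix indexed by $\mathcal H\times\mathcal H$ by
$$
A(f,f')=\int\frac{w_{k-1}(f)f_{k-1}(y)}{h_{k-1}(y)}\,f'_k(y)\,\nu(dy).
$$
Its entries are nonnegative and each column sums to one. Equation (1) reads $w_k=\frac12w_{k-1}+\frac12Aw_k$. Its unique solution is
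$$
w_k=\sum_{j\ge0}2^{-j-1}A^jw_{k-1}.
$$
This is a convex combination of probability vectors whose first term is $w_{k-1}/2$. ∎

**Proof of Lemma 2.** We may assume that every $\mathrm{KL}_{t_k}(f)$ is finite. Let $\mathcal F_k=\sigma(Z_0,\dots,Z_k)$. The increments $Z_{j-1}-Z_j$ with $j\le k$ are independent of $(Z_k,Y)$. Hence $Y$ has density $g_k$ given $\mathcal F_k$. Put
$$
r_k=\log\frac{h_k(Y)}{g_k(Y)},\qquad e_k=\log\frac{f_k(Y)}{g_k(Y)},\qquad D_k=\rho_k^w(Y)-\rho_k^*(Y)=r_k-r_{k-1}.
$$
Since $h_k$ and $f_k$ are $\mathcal F_k$-measurable densities,
$$
\mathbb E\exp(r_k)\le1,\qquad\mathbb E\exp(e_k)\le1 .\tag{7}
$$
Also $\mathbb Ee_k=-\mathrm{KL}_{t_k}(f)$, and Lemma 1 gives $r_k\ge e_k+\log w(f)-k\log2$. So all these variables are integrable.

Because $Y$ has conditional density $g_k$,
$$
\int\frac{f_{k-1}\,h_k}{h_{k-1}}\,d\nu\ \ge\ \mathbb E\left[\frac{f_{k-1}(Y)\,h_k(Y)}{h_{k-1}(Y)\,g_k(Y)}\,\middle|\,\mathcal F_k\right]=\mathbb E\big[\exp(D_k+e_{k-1})\mid\mathcal F_k\big].
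$$
Insert this in (1), and apply conditional Jensen's inequality and (5). This gives
$$
\mathbb E\log\frac{w_k(f)}{w_{k-1}(f)}\ge\frac12\mathbb E[D_k+e_{k-1}]+\mathbb E\,\psi(D_k+e_{k-1}).
$$
For the label update (2), identity (5) and $\psi\ge0$ give
$$
\log\frac{w^+(f)}{w_N(f)}=\log\frac{1+\exp(e_N-r_N)}2\ge\frac{e_N-r_N}2 .
$$
Add these inequalities. We have $\sum_{k=1}^ND_k-r_N=-r_0$, and $\mathbb Er_0\le0$ by (7). Therefore
$$
\sum_{k=1}^N\mathbb E\,\psi(D_k+e_{k-1})\le\mathbb E\log\frac{w^+(f)}{w(f)}+\frac12\sum_{k=0}^N\mathrm{KL}_{t_k}(f).\tag{8}
$$

It remains to remove $e_{k-1}$ from the left side. The function $\psi$ is even and convex, and $\psi(2x)\le4\psi(x)$ because $\cosh2x\le\cosh^4x$. Hence
$$
\psi(D_k)\le2\psi(D_k+e_{k-1})+2\psi(e_{k-1}).
$$
By (5), Jensen's inequality and (7),
$$
\mathbb E\,\psi(e_{k-1})\le\log\frac{1+\mathbb E\exp(e_{k-1})}2-\frac12\mathbb Ee_{k-1}\le\frac12\mathrm{KL}_{t_{k-1}}(f).
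$$
Combining the last two displays with (8) proves the lemma. ∎

## C Convergence of the guidance estimator

**Proof of Lemma 3.** The ratio $\psi(x)/x^2$ is nonincreasing on $(0,\infty)$, because $\psi'$ is concave there and $\psi'(0)=0$. Also $\psi(2)>0.4$. Hence $\min\{x^2,4\}\le10\psi(x)$ for all $x$. The variable
$$
\xi=\operatorname{clip}(\rho_k^w(Y))-\operatorname{clip}(\rho_k^*(Y))
$$
therefore satisfies $\mathbb E\xi^2\le10\Psi_k(w)$.

Since $t\le t_k$, the Brownian increments that produce $Z_k,\dots,Z_0$ from $X_t$ are independent of $(X_t,Y)$. Thus
$$
v_t^w-v_t^*=-\Delta_k^{-1/2}\,\mathbb E[\xi\zeta_k\mid X_t,Y],
$$
and $\zeta_k$ is standard Gaussian given $(X_t,Y)$. Bessel's inequality gives $\|\mathbb E[\xi\zeta_k\mid X_t,Y]\|^2\le\mathbb E[\xi^2\mid X_t,Y]$. Take expectations. ∎

**Proof of Lemma 4.** Write $s=t_k$ and $t=t_{k-1}=(1+\kappa)s$, and let $\varphi_s$ be the density of $\mathcal N(0,sI)$. Define
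$$
\lambda=\log\frac{p_t(X_t)}{p_s(X_s)},\qquad L=\frac{\varphi_t(B_t)}{\varphi_s(B_s)} .
$$
Given $(X_s,X_t)$, the law of $X$ has density $\varphi_s(X_s-x)/p_s(X_s)$ with respect to its prior law. Hence $e^\lambda=\mathbb E[L\mid X_s,X_t]$. For $j\ge1$, both $x^j$ and $x^{-j}$ are convex on $(0,\infty)$, so $\mathbb Ee^{\pm j\lambda}\le\mathbb EL^{\pm j}$.

Each coordinate contributes $\frac12(\xi^2-\xi'^2)-\frac12\log(1+\kappa)$ to $\log L$, where $\xi,\xi'$ are standard Gaussians with correlation $(1+\kappa)^{-1/2}$. As a quadratic form in two independent standard Gaussians, $\xi^2-\xi'^2$ has eigenvalues $\pm\sqrt{\kappa/(1+\kappa)}$. Consequently, if $j^2\kappa\le1/2$,
$$
\mathbb EL^{\pm j}=(1+\kappa)^{\mp jd/2}\Big(1-\frac{j^2\kappa}{1+\kappa}\Big)^{-d/2}\le\exp\Big(\frac{j\kappa d}2+j^2\kappa d\Big).
$$
Take $j=4\log(1/\kappa)\ge4$. Assumption 1 gives $j^2\kappa d\le1/2$, so the right side is at most $e^{9/16}<2$. Markov's inequality yields
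$$
\mathbb P(|\lambda|\ge1/2)\le4e^{-j/2}=4\kappa^2 .
$$
The same argument, conditionally on $Y$, applies to $\lambda'=\log\big(p_t(X_t\mid Y)/p_s(X_s\mid Y)\big)$. Since $\rho_k^*(Y)=\lambda-\lambda'$, a union bound finishes the proof. ∎

**Proof of Lemma 5.** Fix $(Z_k,Y)$, and regard $\operatorname{clip}(\rho_k^*(Y))$ as a function of $\zeta_k$ through $Z_{k-1}=Z_k+\sqrt{\Delta_k}\,\zeta_k$. It is bounded and locally Lipschitz. Its gradient is almost everywhere equal to
$$
-\sqrt{\Delta_k}\;u_{t_{k-1}}(Z_{k-1},Y)\,\mathbf 1\{|\rho^*_k(Y)|<1\}.
$$
By Lemma 6, this gradient is integrable for almost every $(Z_k,Y)$. Gaussian integration by parts, followed by averaging over $Z_k$, gives
$$
v_t^*(X_t,Y)=\mathbb E\big[u_{t_{k-1}}(Z_{k-1},Y)\,\mathbf 1\{|\rho_k^*(Y)|<1\}\,\big|\,X_t,Y\big].
$$
By Jensen's inequality,
$$
\mathbb E\|v^*_t-u_t\|^2\le2\,\mathbb E\|u_{t_{k-1}}(Z_{k-1},Y)-u_t(X_t,Y)\|^2+2\,\mathbb E\big[\|u_{t_{k-1}}(Z_{k-1},Y)\|^2\,\mathbf 1\{|\rho_k^*(Y)|\ge1\}\big].
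$$
Lemma 6 bounds the first term by $4(J(t_{k+1})-J(t_{k-1}))$. By the Cauchy–Schwarz inequality and Lemmas 4 and 6, the second is at most $2(7d/t_k)\sqrt8\,\kappa\le40\kappa d/t_k$. ∎

**Proof of Theorem 1.** For the analysis, draw one more independent sample and use it to define $w^{(m+2)}$. Sample $i$ and its trajectory are independent of $w^{(i)}$, so Lemma 2 applies conditionally on $w^{(i)}$. Let
$$
\bar\Psi_k=\frac1{m+1}\sum_{i=1}^{m+1}\mathbb E\,\Psi_k(w^{(i)}).
$$
The log-weights telescope over $i$, and $\log\big(w^{(m+2)}(f)/w^{(1)}(f)\big)\le\log|\mathcal H|$. Hence, for every $f\in\mathcal H$,
$$
\sum_{k=1}^N\bar\Psi_k\le\frac{2\log|\mathcal H|}{m+1}+2\sum_{k=0}^N\mathrm{KL}_{t_k}(f).\tag{9}
$$
By convexity and Lemmas 3 and 5, for every $t\in(t_{k+1},t_k]$,
$$
\mathbb E\|\hat v_t-u_t\|^2\le E_k:=\frac{20\bar\Psi_k}{\Delta_k}+8\big(J(t_{k+1})-J(t_{k-1})\big)+\frac{80\kappa d}{t_k}.\tag{10}
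$$
This interval has length at most $\Delta_k$, so $\mathbb E\,\mathcal G(\hat v)\le\sum_k\Delta_kE_k$. By (9), (6) and $N\kappa\le2\Lambda$, the last sum is at most the right side of (4). ∎

**Proof of Corollary 1.** For (a), take the smallest $N$ for which Assumption 1 holds and the last term of (4) is at most $(\log2)/m$. Then $N=\tilde O(dm\Lambda^2)$, and the middle term of (4) is zero.

For (b), the stated $N$ gives $\kappa\asymp\sqrt{\alpha/d}$. Assumption 1 then holds if $c$ is small enough. Both $(N+1)\alpha$ and $\kappa d\Lambda$ are $O(\Lambda\sqrt{\alpha d})$. ∎

**Proof of Corollary 2.** We may assume that the right side is finite. First ignore the label. Let $s<t$, $\eta=t-s$ and $I(r)=\mathbb E\|\nabla\log p_r(X_r)\|^2$, and let $b=b(X_t)$ be square integrable. The expected KL divergence from the law of $X_s$ given $X_t$ to $\mathcal N(X_t+\eta b,\eta I)$ is
$$
\mathbb E\log\frac{p_s(X_s)\,\varphi_\eta(X_t-X_s)}{p_t(X_t)\,\varphi_\eta(X_s-X_t-\eta b)}=\frac12\int_s^tI(r)\,dr-\mathbb E\langle X_s-X_t,b\rangle+\frac\eta2\mathbb E\|b\|^2 .
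$$
Here we used de Bruijn's identity, which states that the differential entropy of $X_r$ has derivative $I(r)/2$. Since $\mathbb E[X_s-X_t\mid X_t]=\eta\nabla\log p_t(X_t)$, the expression equals
$$
\frac12\int_s^t\big(I(r)-I(t)\big)\,dr+\frac\eta2\,\mathbb E\|b-\nabla\log p_t(X_t)\|^2 .
$$

Apply this to each step of the sampler, conditionally on $Y$ and on the training data, with $b=\hat s+\hat v$. The integral terms sum to $O(\kappa d\Lambda)$ by Lemma 6. By (10), the other terms sum to at most $\varepsilon_{\rm score}+\sum_k\Delta_kE_k$, and this last sum was bounded in the proof of Theorem 1. By convexity of KL, the initialization contributes at most $\mathbb E\|X\|^2/(2T)$. The chain rule and the data processing inequality complete the proof. ∎

## D Lower bounds

Throughout this section, $\mathcal Y=\{\pm1\}$.

### D.1 Proof of Theorem 2

Let $K=\lfloor\log_2M\rfloor$ and $\beta^2=1/(4\max\{m,K\})$. For $\sigma\in\{\pm1\}^K$, put $\theta=(\beta\sigma,0)\in\mathbb R^d$, so that $\|\theta\|^2\le1/4$. Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. Under $\pi_\sigma$, let
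$$
X\sim\mathcal N(0,\tau I),\qquad\mathbb P(Y=y\mid X)=\Phi\big(y\langle\theta,X\rangle/\sqrt\tau\big).
$$
A Gaussian calculation gives $g_t(y\mid x)=\Phi(ya)$, where
$$
a=c_t\langle\theta,x\rangle,\qquad c_t=\frac{\sqrt\tau}{\tau+t}\Big(1+\frac{\|\theta\|^2t}{\tau+t}\Big)^{-1/2}.
$$
Let $\mathcal H$ consist of these $2^K$ classifiers. Neither $c_t$ nor the law of $X_t$ depends on $\sigma$. Moreover, $\int_\tau^{2\tau}c_t^2\,dt\ge1/12$, and $\mathbb Ea^2\le1/4$ when $x=X_t$.

Coordinate $j\le K$ of the guidance is $y\sigma_j\beta c_t\,\phi(a)/\Phi(ya)$. Let $L_j$ be the contribution of this coordinate to $\mathcal G$, and let $a'$ be the value of $a$ under $\sigma^j$. At each $(t,x,y)$, the targets under $\sigma$ and $\sigma^j$ have opposite signs. So any prediction misses one of them by at least that target's absolute value. Weighting by the label probabilities, and using $\Phi\le1$, gives
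$$
L_j(\sigma,v)+L_j(\sigma^j,v)\ge2\beta^2\int_\tau^Tc_t^2\,\mathbb E\min\{\phi(a)^2,\phi(a')^2\}\,dt\ge\frac{\beta^2\phi(1)^2}{12}.
$$
The last step uses $\mathbb P(|a|\le1,\ |a'|\le1)\ge1/2$, which follows from Chebyshev's inequality.

The label is the sign of a unit-variance Gaussian with mean $\langle\theta,X\rangle/\sqrt\tau$. By data processing, $\mathrm{KL}(\pi_\sigma\|\pi_{\sigma^j})\le2\beta^2\le1/(2m)$. Pinsker's inequality bounds the total variation distance between the sample laws by $1/2$. Lemma 7 now gives a lower bound of order $K\beta^2\asymp\min\{1,(\log M)/m\}$. ∎

### D.2 Proof of Theorem 3

The construction uses a small perturbation of high frequency. Perturbations of this kind are also used in [SBW26] to separate cross-entropy from guidance error.

Let $X=0$ and let $Y$ be uniform, so that $g=1/2$ and $u=0$. Put $a=1/(8\sqrt m)$ and $\omega^2=\min\{\sqrt d/a,\ 1/a^2\}$. Define
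$$
S(z)=\frac1{\sqrt d}\sum_{j=1}^d\sin(\omega z_j),\qquad F_t(x)=a\big(1+S(x/\sqrt t)\big),\qquad f_t(y\mid x)=\frac{e^{yF_t(x)}}{2\cosh F_t(x)} .
$$

*Smoothness.* We have $\|\nabla F\|^2\le a^2\omega^2/t\le1/t$ and $\|\nabla^2F\|_{\rm op}\le a\omega^2/(t\sqrt d)\le1/t$. The stated bounds follow from
$$
\nabla\log f=(y-\tanh F)\nabla F,\qquad\nabla^2\log f=(y-\tanh F)\nabla^2F-\frac{\nabla F\,\nabla F^\top}{\cosh^2F}.
$$

*Guidance error.* Averaging over $Y$ gives $\mathbb E\|\nabla\log f\|^2\ge\mathbb E\|\nabla F\|^2$. This is at least $a^2\omega^2/(2t)$, since $\mathbb E\cos^2(\omega z_j)\ge1/2$ for a standard Gaussian $z_j$. Hence
$$
\mathcal G(\nabla\log f)\ge\frac\Lambda2\min\{a\sqrt d,\ 1\}\ge\frac\Lambda{16}\min\big\{1,\sqrt{d/m}\big\}.
$$

*Selection.* Let $c_i$ be the average of $1+S(z)$ over the draws for sample $i$. Let $Q$ be the average of $(1+S(z))^2$ over all draws, and put $U=\frac1m\sum_iY^{(i)}c_i$. Since $\log\cosh F\le F^2/2$, the objective of $f$ minus that of $g$ is at most $a^2Q/2-aU$.

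We have $\mathbb EQ\le3/2$, so $Q\le6$ with probability at least $3/4$. By symmetry, $\frac1m\sum_ic_i\ge1$ with probability at least $1/2$. Both events hold with probability at least $1/4$.

Condition on draws for which both hold. Then $U$ is a Rademacher sum with $\mathbb EU^2\ge1/m$ and $\mathbb EU^4\le3(\mathbb EU^2)^2$. The Paley–Zygmund inequality and symmetry give $U\ge1/(2\sqrt m)=4a$ with probability at least $3/32$. In that case the difference of the objectives is at most $3a^2-4a^2<0$. So $f$ is selected with probability at least $3/128>1/50$. ∎

### D.3 Proof of Theorem 4

We construct a true classifier that makes $R$ small moves at distinct noise levels. The classifier $f$ makes each move slightly later, so at any level it lags by at most one move. However, $f$ does not reveal the direction of a move while that move is happening.

**Step 1: codes.** Let $R=\lfloor c(d/\log d)^{1/3}\rfloor$ and $n=\lfloor(d-1)/(2R)\rfloor$. Put $\delta=1/d$ and $\beta=\sqrt\alpha/6$. Then $R\sqrt\delta\le1$ and $\beta R\le1/6$. Define the levels
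$$
s_j=\tau\Big(2-\frac j{2R}\Big),\qquad0\le j\le2R .
$$
Consecutive levels have relative gap between $1/(4R)$ and $1/2$. Apply Lemma 8 to each pair $(s_j,s_{j-1})$ to obtain laws $\mu_j^\pm$ on $\mathbb R^n$. If the constant in $R$ is small enough, the error in that lemma is at most $\delta$.

Write the density of $\mu_j^\pm*\mathcal N(0,tI)$ as $q_j(1\pm a_j)$, where $q_j$ is the average of the two densities and $|a_j|\le1$. We suppress the argument $t$. The total variation distance equals $\int q_j|a_j|$ and is nonincreasing in $t$. Therefore
$$
\int q_j|a_j|\le\delta\quad(t\ge s_{j-1}),\qquad\int q_j(1-a_j^2)\le2\delta\quad(t\le s_j).\tag{11}
$$
Both $q_j$ and $q_ja_j$ solve the heat equation $\partial_t=\frac12\Delta$. It follows that $\partial_t(q_ja_j^2)=\frac12\Delta(q_ja_j^2)-q_j\|\nabla a_j\|^2$. Integrating and using (11) gives
$$
\int_{s_j}^{s_{j-1}}\int q_j\|\nabla a_j\|^2\,dx\,dt\ge1-3\delta .\tag{12}
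$$

**Step 2: a family of laws.** Split the coordinates into $2R$ blocks of size $n$, and set the remaining coordinates to zero. For $b\in\{\pm1\}^R$, define a law $\pi^b$ as follows.

1. Draw $Y$ uniformly.
2. Given $Y$, draw independent signs $C_1,\dots,C_R$ with mean $\beta Y$.
3. Draw block $2l-1$ from $\mu_{2l-1}^{\,b_lC_l}$ and block $2l$ from $\mu_{2l}^{\,b_l}$, independently.

The joint density of the noised blocks and the label is
$$
\frac12\prod_{l=1}^Rq_{2l-1}\,(1+\beta yb_la_{2l-1})\;q_{2l}\,(1+b_la_{2l}).\tag{13}
$$
So the true classifier is $(1+y\tanh F^b)/2$, and we take $f=(1+y\tanh F)/2$, where
$$
F^b=\sum_l\operatorname{artanh}(\beta\,b_l\,a_{2l-1}),\qquad F=\sum_l\operatorname{artanh}(\beta\,a_{2l}\,a_{2l-1}).
$$
The function $\operatorname{artanh}$ is 2-Lipschitz on $[-\beta,\beta]$. Hence $|F^b|\le1/3$ and
$$
|F^b-F|\le2\beta\sum_l|a_{2l-1}|\,|b_l-a_{2l}| .
$$

We bound the $L^2$ norm of each summand under $\pi^b$.

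- It is always at most $2$.
- If $t\ge s_{2l-2}$, it is at most $2\sqrt\delta$ by (11), since block $2l-1$ has marginal density $q_{2l-1}$.
- If $t\le s_{2l}$, it is at most $2\sqrt\delta$, since $\mathbb E(b_l-a_{2l})^2=\int q_{2l}(1-a_{2l}^2)(1-b_la_{2l})\le4\delta$.

At most one index $l$ has $s_{2l}<t<s_{2l-2}$. Thus $\|F^b-F\|_{L^2}\le2\beta(2+2R\sqrt\delta)\le8\beta$. The pointwise KL divergence between the two classifiers is at most $(F^b-F)^2/2$, because $(\log\cosh)''\le1$. We conclude that
$$
\mathrm{KL}_t(f)\le32\beta^2\le\alpha\qquad\text{for all }t\ge\tau\text{ and all }b.\tag{14}
$$

**Step 3: separation.** Under $\pi^b$, the component of the guidance in block $2l-1$ is
$$
\frac{1-y\tanh F^b}{1-\beta^2a_{2l-1}^2}\;y\,b_l\,\beta\,\nabla a_{2l-1},
$$
and the first factor is at least $2/3$. Let $b'$ be $b$ with coordinate $l$ flipped. The components for $b$ and $b'$ then differ by at least $\frac43\beta\|\nabla a_{2l-1}\|$ in norm.

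The densities (13) for $b$ and $b'$ differ only in factor $l$. The minimum of the two factors is at least $(1-\beta)\,q_{2l-1}\,q_{2l}(1-|a_{2l}|)$. Write $P_t,P_t'$ for the two joint densities and $u,u'$ for the two components in block $2l-1$. Integrating out the other blocks and using (11) and (12), we get
$$
\int_{s_{2l-1}}^{s_{2l-2}}\sum_y\int\min\{P_t,P_t'\}\,\frac{\|u-u'\|^2}2\,dx\,dt\ge\frac89\beta^2(1-\beta)(1-\delta)(1-3\delta)\ge\frac{\beta^2}2 .\tag{15}
$$

**Step 4: hiding the signs from the sample.** Let $\sigma=(b^{(1)},\dots,b^{(2m)})$ be an array of $2mR$ signs. Define $\pi_\sigma$ by choosing $i\in\{1,\dots,2m\}$ uniformly, drawing from $\pi^{b^{(i)}}$, and setting the last coordinate of $X$ to $iD$. This coordinate lies outside the blocks, and $D$ is chosen below.

The true classifier of $\pi_\sigma$ is the posterior mixture of the classifiers of its components. By convexity of KL and (14), $\sup_t\mathrm{KL}_t(f)\le\alpha$ under every $\pi_\sigma$. Flipping one sign affects a sample only if it comes from the corresponding component. So the two sample laws are within total variation distance $m/(2m)=1/2$.

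Let $L_{i,l}(\sigma,v)$ be the part of $\mathcal G(v)$ that comes from block $2l-1$, on the event that the test point is drawn from component $i$. Let $\sigma'$ be $\sigma$ with sign $(i,l)$ flipped. We use $\|v-u\|^2+\|v-u'\|^2\ge\|u-u'\|^2/2$. It shows that
$$
2m\big(L_{i,l}(\sigma,v)+L_{i,l}(\sigma',v)\big)
$$
is at least the left side of (15), with the densities of component $i$ and with the guidance fields of the mixtures $\pi_\sigma$ and $\pi_{\sigma'}$.

Centre the last coordinate at $iD$, so that the densities of component $i$ do not depend on $D$. As $D\to\infty$, the contributions of the other components to the joint density and to its gradient vanish pointwise. The guidance fields of the mixtures therefore converge pointwise to those of component $i$. There are finitely many triples $(\sigma,i,l)$. By Fatou's lemma and (15), a sufficiently large $D$ gives
$$
L_{i,l}(\sigma,v)+L_{i,l}(\sigma',v)\ge\frac{\beta^2}{8m}\qquad\text{for all }\sigma,i,l,v .
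$$
Lemma 7 with $K=2mR$ yields the lower bound $R\beta^2/16\gtrsim\alpha(d/\log d)^{1/3}$. ∎
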